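# Holonomy, taut foliations, and the limits of learning Poisson systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of a Hamiltonian of integer smoothness $s\ge2$, modulo Casimirs, from $N$ random observations of its vector field is studied on closed oriented Poisson manifolds of dimension $d$ and corank one. The answer depends on an index $\nu$ that measures how closely the holonomy of the compact symplectic leaves is tangent to the identity. If $\nu<\infty$ and some leaf is compact or has holonomy, the minimax uniform error under Gaussian noise is $N^{-s/(2s+D)}$ up to logarithms, with $D=\max\{d-2,2\nu-1\}$. If $\nu=\infty$, no polynomial rate is possible, even with exact data. It is deduced that a closed oriented three-manifold carries a nowhere vanishing Poisson structure with a polynomial learning rate if and only if it carries a smooth cooriented taut foliation. In particular, no nowhere vanishing Poisson structure on the three-sphere has such a rate.

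## 1 Introduction

A Poisson system is described by a bracket, which is often known in advance, and by a Hamiltonian, which may have to be inferred from data. The vector field determines the Hamiltonian up to a Casimir function. How stably it does so is a global question, because the data contain only derivatives along the symplectic leaves, and the leaves may wind around the phase space in complicated ways.

Structure-preserving kernel regression was developed for this inverse problem by Hu, Ortega, and Yin, first on symplectic vector spaces [Hu 24] and then on Poisson manifolds [Hu 25]; related methods appear in [Jala 25, Fran 26]. Theorem 4.8 of [Hu 25] yields the rate $N^{-\gamma/(2\gamma+3)}$ under a source condition, which places the Hamiltonian in the range of the power $Q^\gamma$ of a covariance operator. The rate $N^{-\gamma/(2\gamma+2)}$ of [Hu 26] for trajectory data rests on a similar hypothesis, as does the minimax theory of inverse learning in [Blan 18]. Since $Q$ is built from the Poisson tensor, such a hypothesis absorbs the geometry of the problem.

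This paper asks *how far these guarantees extend when only smoothness is known about the Hamiltonian*. We consider constant corank one, the mildest degeneracy that a Poisson tensor can have, and find three phenomena.

First, the learning exponent is governed by a dynamical invariant of the compact leaves. Derivative data are known to lower the effective dimension in regression [Hall 07], and they produce the number $d-2$ here. Holonomy can raise this effective dimension without bound, even when all Casimirs are constant.

Second, a single compact leaf can rule out every polynomial rate. This affects all estimators and persists without noise, although the vector field itself is still learned at a polynomial rate.

Finally, in dimension three the topology of the phase space can force such a leaf to exist, and we determine exactly when it does. The closest precedent is Haefliger's theorem that the three-sphere has no real-analytic foliation of codimension one [Haef 58]. We know of no earlier connection between taut foliations and statistical rates.

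**Main Results.** Let $P$ be a closed, connected, oriented Riemannian manifold of dimension $d\ge3$, with a known $C^\infty$ Poisson tensor $B$ of constant rank $d-1$ and symplectic foliation $\mathcal F$. The observations are the independent pairs $(\mathbf Z^{(n)},\mathbf X^{(n)})$ with

$$\mathbf X^{(n)}=X_H(\mathbf Z^{(n)})+\mathbf e^{(n)},\qquad n=1,\dots,N.$$

The known law $\mu$ of $\mathbf Z^{(n)}$ has a density bounded between two positive constants. Given $\mathbf Z^{(n)}$, the noise $\mathbf e^{(n)}$ is a centered Gaussian tangent vector with covariance $\sigma^2I_d$.

Let $\mathcal C(P)$ be the space of smooth Casimirs. We measure errors with the seminorms

$$|h|_{\mathcal F}=\tfrac12\sup\{|h(z)-h(z')| : z,z'\text{ on the same leaf}\},\qquad |h|_{\mathcal C}=\inf_{\varphi\in\mathcal C(P)}\|h-\varphi\|_\infty .$$

Both vanish on Casimirs, and $|h|_{\mathcal F}\le|h|_{\mathcal C}$. Both are dominated by the kernel norm used in [Hu 25]. Along the flow of a learned Hamiltonian $\widehat h$, the true energy changes by at most $2|\widehat h-H|_{\mathcal F}$ for all time (compare [Hu 26]).

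Fix an integer $s\ge2$, and let $\Sigma_s$ be the unit ball of $W^{s,\infty}(P)$. The minimax risks are

$$R_N^{\mathcal F}=\inf_{\widehat h}\sup_{H\in\Sigma_s}\mathbb E|\widehat h-H|_{\mathcal F}\ \le\ R_N^{\mathcal C}=\inf_{\widehat h}\sup_{H\in\Sigma_s}\mathbb E|\widehat h-H|_{\mathcal C},$$

where $\widehat h$ ranges over all estimators with values in $C(P)$.

The ***contact order*** of a holonomy germ $f$ is the order of vanishing of $f(x)-x$ at $0$. For a compact leaf $L$ with nontrivial holonomy, let $\nu(L)\in\{1,2,\dots,\infty\}$ be the least contact order in its holonomy group. The ***holonomy index*** $\nu$ is the supremum of these numbers, with $\nu=1$ if there is no such leaf.

**Theorem 1.1 (Minimax rates).**

**(i)** *Suppose that $\nu<\infty$, that $\sigma>0$, and that some leaf is compact or has nontrivial holonomy. Put $D=\max\{d-2,\,2\nu-1\}$. Then, for large $N$,*

$$c\,N^{-\frac{s}{2s+D}}\le R_N^{\mathcal F}\le R_N^{\mathcal C}\le C\,N^{-\frac{s}{2s+D}}\log^3N .$$

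**(ii)** *Suppose that $\nu=\infty$ and $\sigma\ge0$. Then $N^aR_N^{\mathcal F}\to\infty$ for every $a>0$.*

In dimension three, corank one means that $B$ vanishes nowhere. A foliation is ***taut*** if every leaf meets a closed transversal.

**Theorem 1.2 (Topological dichotomy).** *Let $P$ be a closed, connected, oriented three-manifold.*

**(i)** *If $P$ has a $C^\infty$ cooriented taut foliation, then it has a nowhere vanishing Poisson tensor with $R_N^{\mathcal C}=O(N^{-s/(2s+1)}\log^3N)$ for every integer $s\ge2$. When $\sigma>0$, no nowhere vanishing Poisson tensor has a better exponent.*

**(ii)** *Otherwise, every nowhere vanishing $C^\infty$ Poisson tensor on $P$ satisfies $N^aR_N^{\mathcal F}\to\infty$ for all $a>0$, all integers $s\ge2$, and all $\sigma\ge0$.*

Case (i) includes surface bundles over the circle and hyperbolic manifolds with positive first Betti number [Gaba 83]. Case (ii) includes all manifolds with finite fundamental group [Novi 65], all Heegaard Floer L-spaces [Ozsv 04], and infinitely many hyperbolic manifolds [Robe 03].

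The paper proceeds as follows.

1. Section 2 collects the facts about foliations that are used in the estimates.
2. Section 3 constructs approximate Casimirs near a compact leaf and proves the lower bounds.
3. Section 4 proves the matching stability estimate and the upper bound. It also removes the source condition for the estimator of [Hu 25] in the setting of Theorem 1.1(i).
4. Section 5 proves Theorem 1.2 by surgery on torus leaves.
5. Section 6 gives examples, including an exact logarithmic rate on the three-sphere.

## 2 Preliminaries on symplectic foliations

### 2.1 Conventions

Foliations are $C^\infty$, of codimension one, and cooriented. The symplectic foliation is cooriented because both $P$ and the leaves are oriented. We write $\|\cdot\|_s$ for the norm of $W^{s,\infty}(P)$ and $\|X\|_{L^2}$ for the $L^2(\mu)$ norm of a vector field. Positive constants $c,C$ may depend on the model and on the fixed parameters of a statement, but never on $N$, on the scale $\epsilon$, or on the function being estimated.

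In a relatively compact foliated chart $(y,x)\in\mathbb R^{d-1}\times\mathbb R$, with plaques $x=\mathrm{const}$, the constant rank of $B$ gives

$$c\,|\nabla_yh|\le|X_h|\le C\,|\nabla_yh|. \tag{2.1}$$

### 2.2 Compact leaves and minimal sets

We use two known facts.

**(F1)** The union of the compact leaves is closed [Haef 62]. A compact leaf with trivial holonomy has a neighborhood foliated as a product (Reeb stability; see [Cand 00]).

**(F2)** The closure of every leaf contains a minimal set. A minimal set that is neither a compact leaf nor $P$ contains a leaf with a holonomy germ of contact order one [Sack 65]. Such a germ also exists if all leaves are dense and some leaf has nontrivial holonomy.

The last assertion follows from [Dero 07, Corollary 1.3], which provides either such a germ or a transverse invariant measure. When all leaves are dense, that measure has full support and no atoms, so it forces every holonomy germ to be trivial.

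**Lemma 2.1.** *Suppose that no compact leaf with nontrivial holonomy has $\nu(L)=\infty$. Then either $\mathcal F$ is a fibration over the circle, or it has finitely many compact leaves, all with nontrivial holonomy. In particular, $\nu<\infty$.*

*Proof.* If $\nu(L)<\infty$, some holonomy germ of $L$ has an isolated fixed point. Iterating this germ or its inverse shows that every other leaf passing close to $L$ accumulates on $L$. Thus $L$ is isolated among compact leaves.

By (F1), the union of the compact leaves with trivial holonomy is therefore both closed and open. If it equals $P$, the foliation is a fibration. If it is empty, all compact leaves are isolated, and their union is compact, so there are finitely many. ∎

## 3 Lower bounds for the reconstruction error

### 3.1 Approximate Casimirs near a compact leaf

**Lemma 3.1.** *Let $L$ be a compact leaf with nontrivial holonomy, and let $k$ be an integer with $2\le k\le\nu(L)$. For every sufficiently small $\epsilon>0$ there is $h\in C^\infty(P)$ such that*

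$$\|h\|_s\le C,\qquad |h|_{\mathcal F}\ge\tfrac12\epsilon^s,\qquad \|X_h\|_\infty\le C\epsilon^{s+k-1},\qquad \|X_h\|_{L^2}\le C\epsilon^{s+k-1/2}.$$

*Proof.* **Step 1: An almost conserved coordinate.** Take a collar $L\times(-1,1)$ with fibers transverse to $\mathcal F$, and let $x$ be the coordinate on the fiber over a point $z_0\in L$. Cover $L$ by finitely many small convex balls $U_i$, with $U_0$ centered at $z_0$, and join $z_0$ to the other centers by paths. Sliding along these paths and along plaques extends $x$ to a first integral $x_i$ over $U_i$, defined near $L$.

On overlaps we have $x_i=f_{ij}(x_j)$. The $f_{ij}$ are holonomy maps whose germs generate the holonomy group, and $f_{ji}=f_{ij}^{-1}$. Put

$$m(x)=\max_{i,j}|f_{ij}(x)-x|.$$

On a small interval $[-\rho,\rho]$ we have $m(x)\le C|x|^k$, and $m$ is $\frac12$-Lipschitz because $f_{ij}'(0)=1$.

Choose a partition of unity $\chi_i$ subordinate to the cover, with $\chi_0(z_0)=1$, and let $\tau=\sum_i\chi_ix_i$. After shrinking $\rho$, this is a transverse coordinate on a collar $\{|\tau|\le\rho\}$, and it equals $x$ over $z_0$. Over $U_j$,

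$$X_\tau=\sum_i(x_i-x_j)X_{\chi_i},\qquad |\tau-x_j|\le m(x_j).$$

The Lipschitz bound gives $m(x_j)\le2m(\tau)$, and hence

$$|X_\tau|\le C\,m(\tau). \tag{3.1}$$

**Step 2: An interval on which the holonomy is slow.** We find $a\in[0,\rho/2]$ with

$$m(a)=0,\qquad 0<m\le C\epsilon^k\quad\text{on }(a,a+\epsilon). \tag{3.2}$$

If $\nu(L)<\infty$, some generator has finite contact order, and $a=0$ works.

Suppose that $\nu(L)=\infty$. The holonomy is nontrivial, so after replacing $x$ by $-x$ if necessary, $m$ is positive somewhere in $(0,\rho/2)$. For small $\epsilon$ there is therefore a zero $a\in[0,\rho/2]$ of $m$ with $m>0$ on $(a,a+\epsilon)$. Such zeros are $\epsilon$-separated, and we take the smallest.

If $a\le2k\epsilon$, then (3.2) follows from $m(x)\le C|x|^k$. Otherwise, note that by minimality every closed subinterval of $[0,a]$ of length $\epsilon$ contains a zero of $m$. Each function $f_{ij}(x)-x$ thus has $k$ distinct zeros in $[a-2k\epsilon,a]$. The remainder formula for Lagrange interpolation at these zeros gives (3.2).

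**Step 3: The function.** Fix $\phi\in C_c^\infty(0,1)$ with $\phi(1/2)=1$, and put $h=\epsilon^s\phi((\tau-a)/\epsilon)$, extended by zero. Its support has measure $O(\epsilon)$. The three upper bounds follow from the chain rule, (3.1), and (3.2).

Consider the leaf through the point $x=a+\epsilon/2$ of the fiber over $z_0$, and let $b$ be the infimum of its points in $(a,a+\epsilon/2]$. If $b>a$, then $m(b)>0$, so some $f_{ij}$ maps $b$ into $(a,b)$. It does the same to all points near $b$, which contradicts the definition of $b$. The leaf therefore accumulates at $x=a$, and $h$ takes both values $\epsilon^s$ and $0$ on it. ∎

### 3.2 Noisy observations

We use Le Cam's method [Tsyb 09]. For any two laws $\mathbb P_\pm$ of the data, the triangle inequality gives

$$\tfrac12\,\mathbb E_+|\widehat h-h|_{\mathcal F}+\tfrac12\,\mathbb E_-|\widehat h+h|_{\mathcal F}\ge\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)|h|_{\mathcal F}. \tag{3.3}$$

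For $\sigma>0$, the laws generated by two Hamiltonians $H_0\pm h$ have Kullback–Leibler divergence $2N\|X_h\|_{L^2}^2/\sigma^2$. If $\|X_h\|_{L^2}^2\le\sigma^2/(4N)$, Pinsker's inequality bounds their total variation distance by $1/2$. Thus

$$h\in\Sigma_s,\quad \|X_h\|_{L^2}^2\le\frac{\sigma^2}{4N}\quad\Longrightarrow\quad R_N^{\mathcal F}\ge\tfrac12|h|_{\mathcal F}. \tag{3.4}$$

**Proposition 3.2.** *If $\sigma>0$ and $\nu<\infty$, then $R_N^{\mathcal F}\ge cN^{-s/(2s+D)}$ for large $N$.*

*Proof.* A bump function of height $\epsilon^s$ and radius $\epsilon$ satisfies $\|h\|_s\le C$, $|h|_{\mathcal F}\ge\epsilon^s/2$, and $\|X_h\|_{L^2}^2\le C\epsilon^{2s+d-2}$. If $\nu\ge2$, Lemma 3.1 with $k=\nu$ gives the same bounds with $2\nu-1$ in place of $d-2$. Take the function that corresponds to $D$, set $\epsilon=N^{-1/(2s+D)}$, and apply (3.4) to a small constant multiple of it. ∎

When $\nu=\infty$, the failure of polynomial rates is also typical among individual smooth Hamiltonians.

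**Proposition 3.3 (Generic Hamiltonians).** *Let $\nu=\infty$ and $\sigma>0$. For any sequence of estimators $\widehat h_N$, the set of $H\in C^\infty(P)$ such that $|\widehat h_N-H|_{\mathcal F}=O_{\mathbb P}(N^{-a})$ for some $a>0$ is meager in $C^\infty(P)$.*

*Proof.* This set is contained in the union over $j\in\mathbb N$ of

$$E_j=\big\{H:\ \mathbb P_H\big(|\widehat h_N-H|_{\mathcal F}>jN^{-1/j}\big)\le\tfrac18\ \text{ for all }N\ge j\big\}.$$

The likelihood is continuous in $H$, so each $E_j$ is closed by Fatou's lemma.

Suppose that $E_j$ has an interior point $H_0$. For some $s\geq2$, it then contains $H_0\pm h$ whenever $h$ is smooth and $\|h\|_s$ is small. Choose $k\ge2$ with $s/(2s+2k-1)<1/j$, and let $h$ be a small constant multiple of the function in Lemma 3.1 with $\epsilon=N^{-1/(2s+2k-1)}$. The laws generated by $H_0\pm h$ are at total variation distance at most $1/2$.

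For large $N$ we have $|h|_{\mathcal F}>jN^{-1/j}$. The two events $|\widehat h_N-(H_0\pm h)|_{\mathcal F}\le jN^{-1/j}$ are then disjoint, and each has probability at least $7/8$ under its own law. The distance is thus at least $3/4$, a contradiction. ∎

### 3.3 Exact observations

Without noise, we hide the approximate Casimir behind small random oscillations of the Hamiltonian itself.

*Proof of Theorem 1.1(ii).* Fix an integer $k>s+1$, and put $r=1/N$ and $\epsilon=N^{-(s+1)/k}$. Lemmas 2.1 and 3.1 provide, for large $N$, a function $h$ with

$$\|h\|_s\le\tfrac12,\qquad |h|_{\mathcal F}\ge c\epsilon^s,\qquad \|X_h\|_\infty\le CN^{-s-1}.$$

Let $\{p_j\}$ be a maximal $r$-separated subset of $P$. Let $\psi_{ji}$ be $c_0r^{s-1}$ times the $i$-th normal coordinate at $p_j$, multiplied by a rescaled cutoff that equals $1$ on the ball of radius $r$ and is supported in the ball of radius $2r$. Write $w_\zeta=\sum\zeta_{ji}\psi_{ji}$. The supports have bounded overlap. For a small constant $c_0$, all coefficients $|\zeta_{ji}|\le1$ therefore give

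$$\|w_\zeta\|_s\le\tfrac12,\qquad \|w_\zeta\|_\infty\le CN^{-s}.$$

Draw the $\zeta_{ji}$ independently and uniformly from $[-1,1]$. Let $\mathbb P_\pm$ be the laws of the data for the random Hamiltonians $\pm h+w_\zeta\in\Sigma_s$.

Outside an event of probability $CN^2r^d\le C/N$, the sample points are more than $3r$ apart. Condition on such points, and choose $p_{j(n)}$ within distance $r$ of $\mathbf Z^{(n)}$. The support of $\psi_{j(n)i}$ contains no other sample point. Since $B$ has constant rank, it has a uniformly bounded right inverse on its image. There is consequently a vector $t$, supported on the indices $(j(n),i)$, such that

$$X_{w_t}(\mathbf Z^{(n)})=2X_h(\mathbf Z^{(n)})\ \text{ for all }n,\qquad \sum|t_{ji}|\le CNr^{1-s}\|X_h\|_\infty\le\frac CN .$$

The vector fields of $h+w_\zeta$ and $-h+w_{\zeta+t}$ agree at every sample point. The laws of $\zeta$ and $\zeta+t$ are at total variation distance at most $\sum|t_{ji}|$. Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le C/N$ for every $\sigma\ge0$, and (3.3) yields

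$$R_N^{\mathcal F}\ge(1-C/N)\,|h|_{\mathcal F}-CN^{-s}\ge cN^{-s(s+1)/k}$$

for large $N$. Since $k$ can be arbitrarily large, the result follows. ∎

## 4 Stability and estimation error analysis

### 4.1 The stability estimate

In this subsection, $\nu<\infty$ and some leaf is compact or has nontrivial holonomy. We consider a small $\epsilon>0$ and a function with

$$h\in\Sigma_s,\qquad \|X_h\|_{L^2}\le\epsilon^{s+D/2}. \tag{4.1}$$

The next two lemmas control $h$ along the leaves and across them. They use $D\ge d-2$ and $D\ge2\nu-1$, respectively, and are proved in Appendices A.1 and A.2.

**Lemma 4.1.** *If $z$ and $z'$ are joined by a leafwise path of length $\ell$, then (4.1) implies $|h(z)-h(z')|\le C(1+\ell)\,\epsilon^s\log(1/\epsilon)$.*

**Lemma 4.2.** *Suppose that a leafwise loop at $z_0$ has holonomy of contact order $p\le\nu$. Then $z_0$ has a neighborhood, independent of $h$ and $\epsilon$, on which (4.1) implies $\operatorname{osc}h\le C\epsilon^s\log^2(1/\epsilon)$.*

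If $\mathcal F$ is a fibration, let $\Lambda h$ be $h$ minus its average over each fiber. Otherwise, let $\Lambda h=h-h(z_*)$ for a fixed point $z_*$. In both cases $h-\Lambda h$ is a uniform limit of smooth Casimirs, so $|h|_{\mathcal C}\le\|\Lambda h\|_\infty$. Define the ***stability modulus***

$$\Omega(\delta)=\sup\{\|\Lambda h\|_\infty:\ h\in\Sigma_s,\ \|X_h\|_{L^2}\le\delta\}. \tag{4.2}$$

**Theorem 4.3 (Hölder stability).** *Under the hypotheses of this subsection, $\Omega(\delta)\le C\delta^{2s/(2s+D)}\log^2(1/\delta)$ for small $\delta$.*

*Proof.* Write $\delta=\epsilon^{s+D/2}$ and assume (4.1). The leaves of a fibration have bounded diameter, so Lemma 4.1 settles that case.

Otherwise, Lemma 2.1 and (F2) show that every minimal set contains a point to which Lemma 4.2 applies. The leaf through any $z\in P$ therefore enters one of the neighborhoods given by that lemma. By continuity of the foliation, all points of a neighborhood $U_z$ of $z$ reach it by leafwise paths of bounded length. The two lemmas give

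$$\operatorname{osc}_{U_z}h\le C_z\,\epsilon^s\log^2(1/\epsilon).$$

Finitely many $U_z$ cover the connected manifold $P$, so a bound of the same form holds for $\operatorname{osc}_Ph$. ∎

### 4.2 From stability to estimation

The next result adapts to our observations the principle of Donoho and Liu [Dono 91] that a modulus of continuity governs estimation over a convex class. Its proof is in Appendix A.3.

**Proposition 4.4.** *Let $B$ be any smooth Poisson tensor on $P$, and let $\sigma\ge0$. Let $\Lambda:W^{s,\infty}(P)\to\mathrm{Lip}(P)$ be a bounded linear map with $|h|_{\mathcal C}\le\|\Lambda h\|_\infty$, and define $\Omega$ by (4.2). There is a constant $A$ such that, for large $N$,*

$$R_N^{\mathcal C}\le4\,\Omega\big(A\sqrt{\log N/N}\big)+C/N .$$

*Proof of Theorem 1.1(i).* The lower bound is Proposition 3.2. Theorem 4.3 and Proposition 4.4 give $R_N^{\mathcal C}\le C(\log N/N)^{s/(2s+D)}\log^2N$. This implies the upper bound, which holds for $\sigma=0$ as well. ∎

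### 4.3 The kernel estimator without a source condition

Let $\mathcal H_K$ be a reproducing kernel Hilbert space that embeds continuously in $W^{s,\infty}(P)$. The estimator of [Hu 25] is

$$\widehat h_{\lambda,N}=\operatorname*{arg\,min}_{h\in\mathcal H_K}\ \frac1N\sum_{n=1}^N|X_h(\mathbf Z^{(n)})-\mathbf X^{(n)}|^2+\lambda\|h\|_{\mathcal H_K}^2 .$$

**Corollary 4.5.** *Let $\lambda=N^{-1/2}$ and $\|H\|_{\mathcal H_K}\le1$, and put $u=\widehat h_{\lambda,N}-H$. For every $B$ we have $\mathbb E\|X_u\|_{L^2}\le CN^{-1/4}$. Under the hypotheses of Theorem 4.3, we also have $\mathbb E|u|_{\mathcal C}\le CN^{-\beta/4}$ for each $0<\beta<2s/(2s+D)$.*

*Proof.* The maps $A_zh=X_h(z)$ are uniformly bounded on $\mathcal H_K$ and have rank at most $d$. Put

$$Q_N=\frac1N\sum_nA^*_{\mathbf Z^{(n)}}A_{\mathbf Z^{(n)}},\qquad Q=\mathbb EQ_N,\qquad \xi=\frac1N\sum_nA^*_{\mathbf Z^{(n)}}\mathbf e^{(n)}.$$

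By independence, $\mathbb E\|\xi\|^2+\mathbb E\|Q-Q_N\|_{\mathrm{HS}}^2\le C/N$. In particular, $W=1+\|\xi\|/\lambda$ satisfies $\mathbb EW^2\le C$.

The normal equation $(Q_N+\lambda)u=\xi-\lambda H$ gives $\|u\|_{\mathcal H_K}\le W$ and $\langle Q_Nu,u\rangle\le\lambda W^2$. Therefore

$$\|X_u\|_{L^2}^2=\langle Qu,u\rangle\le(\lambda+\|Q-Q_N\|)\,W^2,$$

and the Cauchy–Schwarz inequality proves the first claim. By homogeneity, Theorem 4.3 implies

$$|u|_{\mathcal C}\le C\|X_u\|_{L^2}^\beta\|u\|_s^{1-\beta}\le C(\lambda+\|Q-Q_N\|)^{\beta/2}\,W,$$

and the second claim follows in the same way. ∎

If $\mathcal H_K$ is a Sobolev space, its unit ball contains a multiple of $\Sigma_{s'}$ for large $s'$. By Theorem 1.1(ii), the hypothesis $\nu<\infty$ is then necessary for any polynomial bound on $|u|_{\mathcal C}$ over that ball, however $\lambda$ is chosen.

## 5 Taut foliations and learning in dimension three

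Let $d=3$. Closed transversals are allowed to be immersed, and we call a leaf ***dead*** if it meets none. We need three further classical facts.

**(F3)** Dead leaves are tori [Novi 65, Good 75]. Any two points in the same component of the complement of the dead leaves lie on a common closed transversal [Novi 65]. A taut foliation has an embedded closed transversal that meets every leaf [Cale 07, Chapter 4].

**(F4)** The germ of a foliation along a compact leaf is determined up to diffeomorphism by its holonomy representation [Haef 62].

**(F5)** An increasing smooth germ $f$ of finite contact order is the time-one map of a smooth vector field $v(x)\partial_x$ [Ster 57, Take 73]. Every increasing smooth germ that commutes with $f$ belongs to this flow [Kope 70].

The last statement is usually given on a half-line. The flow times on the two sides of $0$ agree, because each is determined by the Taylor coefficient whose degree is the contact order of $f$.

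Our surgery undoes the familiar spiralling of a foliation along a transverse torus [Bowd 16, Construction 2.4]. Removing Reeb components in this way is an old idea (compare [Iman 76]). To reach tautness, we combine it with a move that reverses the coorientation of a single torus.

**Proposition 5.1.** *Suppose that $P$ has a foliation with finitely many dead leaves, each of which has a holonomy germ of finite contact order. Then $P$ has a taut foliation.*

*Proof.* Among all foliations with this property, choose $\mathcal F$ with the fewest dead leaves. Suppose that it has a dead leaf $T$.

**Step 1: Normal form.** The holonomy group of the torus $T$ is abelian. By (F5), it lies in the flow of a vector field $v(x)\partial_x$ with an isolated zero at $0$. By (F4), there is a collar $\mathbb T^2\times[-\rho,\rho]$ of $T$ on which $\mathcal F$ is defined by

$$\omega=dx-v(x)\,\eta,$$

where $\eta$ is a nonzero constant one-form on $\mathbb T^2$ and $v$ vanishes only at $0$. Replacing $x$ by $-x$ if necessary, we may assume that $\omega$ defines the coorientation. We choose pairwise disjoint collars of this kind for all dead leaves.

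**Step 2: A family of modifications.** Let $a,b$ be smooth functions on $[-\rho,\rho]$ without a common zero. Assume that $b(x)\ne0$ for $x\ne0$, and that $(a,b)=\pm(1,v)$ near each endpoint. The form

$$\omega'=a(x)\,dx-b(x)\,\eta$$

is integrable and nowhere zero. It defines a foliation $\mathcal F'$ that equals $\mathcal F$ outside the collar; its coorientability is checked below.

Choose $w\in\mathbb R^2$ with $\eta(w)=1$. Define $\psi$ on $0<|x|\le\rho$ by $\psi'=a/b-1/v$ and $\psi(\pm\rho)=0$. The shear $\Phi(\theta,x)=(\theta+\psi(x)w,x)$ extends by the identity to a diffeomorphism of $P\setminus T$, and

$$\Phi^*\omega'=\frac bv\,\omega. \tag{5.1}$$

Thus $\Phi$ carries $\mathcal F$ to $\mathcal F'$ on $P\setminus T$. Closed transversals of $\mathcal F$ avoid $T$, so $\Phi$ carries them to closed transversals of $\mathcal F'$.

**Step 3: The torus separates.** Choose the signs at the endpoints so that $b$ can be taken nowhere zero, and take it so. On each of the two components of $P\setminus T$, keep or reverse the old coorientation outside the collar according to the sign of $b/v$. This coorients $\mathcal F'$.

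The foliation $\mathcal F'$ is transverse to $T$, so each of its leaves contains $\Phi(L)$ for some leaf $L\ne T$ of $\mathcal F$. It can be dead only if $L$ is dead, and in that case the foliation near $L$ has not changed. Hence $\mathcal F'$ satisfies the hypothesis with fewer dead leaves, a contradiction.

**Step 4: The torus does not separate.** Form the graph whose vertices are the components of the complement of the dead leaves and whose edges are the dead leaves. Direct each edge by the coorientation. The edge $T$ lies on an undirected cycle, which may be a loop. Choose a direction around this cycle.

At each edge of the cycle that points the other way, apply Step 2 with $b=v$, with $a=1$ near $\pm\rho$, and with $a=-1$ near $0$. The torus remains a leaf, but its coorientation is reversed. By (5.1), each vertex is unchanged up to a diffeomorphism of cooriented foliations. Any two of its points can therefore still be joined by a positive transversal, by (F3).

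Cross the tori of the cycle in order by short positive transversals, join their ends inside the vertices, and round the corners. This produces a closed transversal through all those tori. No new dead leaf has appeared, and the remaining ones are unchanged. This again contradicts minimality. ∎

*Proof of Theorem 1.2.* **(ii)** Suppose that some nowhere vanishing Poisson tensor has $\nu<\infty$. By Lemma 2.1 and (F3), its foliation is either a fibration, which is taut, or satisfies the hypothesis of Proposition 5.1. If $P$ has no taut foliation, we must therefore have $\nu=\infty$, and Theorem 1.1(ii) applies.

**(i)** We use Reeb's turbulization with hyperbolic holonomy. Take an embedded closed transversal that meets every leaf of a taut foliation. It has a neighborhood $S^1\times D^2$ on which the foliation is $\ker d\theta$. Let $r\in[0,1]$ be the radius in $D^2$, and replace $d\theta$ by

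$$b(r)\,d\theta+a(r)\,dr.$$

Here $b=-1$ for $r\le1/3$, $b=1$ for $r\ge2/3$, and the only zero of $b$ is a simple zero at $1/2$. The function $a$ is supported in $(1/3,2/3)$, and $a(1/2)\ne0$.

The torus $r=1/2$ is a leaf of the new foliation. Its holonomy in the $\theta$ direction has derivative $\exp(-2\pi b'(1/2)/a(1/2))\ne1$. Every other leaf meets the solid torus, where it satisfies $d\theta=-(a/b)\,dr$, so it accumulates on this torus. There is thus exactly one compact leaf, and $\nu=1$.

If $\omega$ is a defining form of the new foliation, then

$$\{F,G\}\,\mathrm{vol}=\omega\wedge dF\wedge dG \tag{5.2}$$

is a nowhere vanishing Poisson bracket with these leaves. The upper bound of Section 4.2 applies with $D=1$. The exponent is optimal by Proposition 3.2 and Theorem 1.1(ii). ∎

## 6 Test examples

In these examples $\sigma>0$, and a one-form $\omega$ stands for the bracket (5.2). In dimension three, $X_h$ is uniformly Lipschitz for $h\in\Sigma_s$, so integration over a ball of radius $c\|X_h\|_\infty$ gives

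$$\|X_h\|_\infty\le C\|X_h\|_{L^2}^{2/5}. \tag{6.1}$$

### 6.1 Analytic brackets on the three-torus

For an integer $p\ge1$, let $\omega=dx-\sin^p(x)\,d\theta_1$ on $(\mathbb R/2\pi\mathbb Z)^3$. The compact leaves are $x=0$ and $x=\pi$, and $\nu=p$. All Casimirs are constant, yet the minimax exponent is $s/(2s+2p-1)$. Every exponent in Theorem 1.1(i) with $d=3$ therefore occurs for a real-analytic bracket.

### 6.2 The Reeb bracket on the three-sphere

On $S^3\subset\mathbb C^2$, put $\theta_j=\arg z_j$ and $x=|z_1|^2-\frac12$. Let $b(x)=e^{-1/x}$ for $x>0$ and $b(x)=0$ otherwise, and take

$$\omega=dx+b(x)\,d\theta_1+b(-x)\,d\theta_2 .$$

We claim that

$$R_N^{\mathcal F}\asymp R_N^{\mathcal C}\asymp(\log N)^{-s}.$$

For the lower bound, let $h=c\epsilon^s\phi(x/\epsilon)$, with $\phi$ as in Lemma 3.1 and $\epsilon=1/\log N$. Since $|X_x|\le Ce^{-1/|x|}$, we have $\|X_h\|_\infty\le C/N$. The function $x$ takes all values in $(0,\frac12]$ on each leaf in $\{x>0\}$, so $|h|_{\mathcal F}\ge c\epsilon^s$. Now apply (3.4).

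For the upper bound, let $h\in\Sigma_s$ satisfy $\|X_h\|_{L^2}\le\delta$, and define $\epsilon$ by $e^{-1/\epsilon}=\delta^{1/5}$. Every point of $\{x\ge\epsilon\}$ is joined to the torus $x=\epsilon$ by a leafwise path of length at most $Ce^{1/\epsilon}$. On that torus, the fields $\partial_{\theta_2}$ and $\partial_{\theta_1}-b(\epsilon)\partial_x$ are tangent to the leaves. By (6.1),

$$\operatorname{osc}_{\{x\ge\epsilon\}}h\le C\big(e^{1/\epsilon}\delta^{2/5}+e^{-1/\epsilon}\big)\le C\delta^{1/5}.$$

Apply inequality (A.1) below to $h$ minus a constant, on the segments $0\le x\le2\epsilon$ with fixed angles. It gives $\operatorname{osc}_{\{x\ge0\}}h\le C\epsilon^s$, and the side $x\le0$ is symmetric. Hence $\Omega(\delta)\le C(\log(1/\delta))^{-s}$ for $\Lambda h=h-h(z_*)$, and Proposition 4.4 proves the claim.

### 6.3 The rigid body bracket on the three-sphere

On $S^3\subset\mathbb R^3\times\mathbb R$, the bracket with $X_h=\Pi\times\nabla_\Pi h$ vanishes only at the two poles. Its other leaves are spheres of radius $r=|\Pi|$, on which $|X_h|$ is $r$ times the length of the leafwise gradient. The oscillation of $h$ on each leaf is thus at most $\pi\|X_h\|_\infty$.

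Let $\Lambda h$ be $h$ minus its average under $SO(3)$. Then (6.1) and Proposition 4.4 give $R_N^{\mathcal C}\le C(\log N/N)^{1/5}$. The hypothesis that $B$ vanishes nowhere cannot be dropped from Theorem 1.2(ii).

### 6.4 Dense leaves without holonomy

Let $\omega=d\theta_1+\alpha\,d\theta_2$ on the three-torus, with $\alpha$ a Liouville number. Here $\nu=1$, but no leaf is compact or has holonomy. For each $k$ there are integers $p,q$, with $q$ arbitrarily large, such that $|p-\alpha q|\le q^{-k}$. Applying (3.4) to $h=cq^{-s}\cos(q\theta_1+p\theta_2)$ with $N=q^{2k}$ gives $R_N^{\mathcal F}\ge cN^{-s/(2k)}$.

The last hypothesis of Theorem 1.1(i) is therefore needed. This small-divisor effect is analogous to the one in boxcar deconvolution [John 04].

## 7 Conclusion

For Hamiltonians of finite smoothness, polynomial guarantees like those of [Hu 25] extend beyond source conditions on some Poisson manifolds and fail for every method on others. The table summarizes the corank-one results for $\sigma>0$.

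| Symplectic foliation | Minimax error |
|---|---|
| Fibration over the circle | $N^{-s/(2s+d-2)}$, up to logarithms |
| Nontrivial holonomy, $2\nu-1\le d-2$ | $N^{-s/(2s+d-2)}$, up to logarithms |
| $d-2<2\nu-1<\infty$ | $N^{-s/(2s+2\nu-1)}$, up to logarithms |
| $\nu=\infty$ | slower than every power of $N$ |

Among closed oriented three-manifolds, the last row is unavoidable exactly on those without a smooth cooriented taut foliation.

The rates for foliations with neither compact leaves nor holonomy are not classified here, although Theorem 1.2 needs no such exclusion. Our lower bounds do not apply to classes of real-analytic Hamiltonians, such as the unit ball of a Gaussian kernel space. The optimal exponent is attained by a testing procedure, and we do not claim that kernel ridge regression attains it.

## A Appendices

### A.1 The proof of Lemma 4.1

Cover $P$ by the interiors of the cubes $[-1,1]^d$ of finitely many relatively compact foliated charts $(-4,4)^d$. After dividing the path into at most $C(1+\ell)$ pieces, it suffices to treat two points $(y,x)$ and $(y',x)$ of one such cube. Put $\delta=\epsilon^{s+D/2}$.

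Choose $\kappa\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,s-1$. Let $\kappa_r$ be the corresponding product kernel of width $r$ on $\mathbb R^{d-1}$, and set

$$u(y)=\int h(y,x-\epsilon t)\,\kappa(t)\,dt,\qquad u_r=u*\kappa_r .$$

Taylor's formula gives $|h(y,x)-u_\epsilon(y)|\le C\epsilon^s$. By (2.1) and the Cauchy–Schwarz inequality, $\|\nabla u\|_{L^2}\le C\epsilon^{-1/2}\delta$.

The kernel $\kappa_r-\kappa_{2r}$ has integral zero and $L^2$ norm $O(r^{-(d-1)/2})$. For $r\le1/2$, the Poincaré inequality on a cube of side $4r$ gives

$$|u_r(y)-u_{2r}(y)|\le Cr^{(3-d)/2}\|\nabla u\|_{L^2}.$$

For $r\in(1/2,1]$, the same inequality on $[-2,2]^{d-1}$ gives $|u_r(y)-u_r(y')|\le C\|\nabla u\|_{L^2}$. Sum over the scales $r=2^j\epsilon$ at both points. Since $d\ge3$ and $D\ge d-2$,

$$|h(y,x)-h(y',x)|\le C\epsilon^s+C\delta\,\epsilon^{-(d-2)/2}\log(1/\epsilon)\le C\epsilon^s\log(1/\epsilon).\qquad∎$$

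### A.2 The proof of Lemma 4.2

We use the following inequality. If $I'\subset I$ are intervals with $|I'|\ge|I|/2$, and $q\in W^{k,\infty}(I)$ with $k\geq1$, then

$$\|q\|_{L^\infty(I)}\le C_k\big(|I|^k\|q^{(k)}\|_\infty+|I|^{-1/2}\|q\|_{L^2(I')}\big). \tag{A.1}$$

To see this, rescale $I$ to unit length, subtract a Taylor polynomial, and use the equivalence of norms on polynomials of degree less than $k$.

Take a foliated chart $(y,x)$ centered at $z_0$, and let $f$ be the given holonomy map. We treat $x\ge0$; the other side is symmetric. Replacing $f$ by its inverse if necessary, we have

$$0<f(x)<x,\qquad x-f(x)\asymp x^p\qquad(0<x\le2\rho)$$

for a small fixed $\rho$.

**Step 1: The case $p=1$.** Here $f$ is a uniform contraction, so $f^n(x)\le\epsilon^s$ for some $n\le C\log(1/\epsilon)$. The points $(0,x)$ and $(0,f^n(x))$ are joined by a leafwise path of length $O(n)$. Lemma 4.1 and the Lipschitz bound on $h$ give

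$$|h(0,x)-h(0,0)|\le C\epsilon^s\log^2(1/\epsilon).$$

Another application of Lemma 4.1 extends this bound along the plaques.

**Step 2: Reduction to one variable when $p\ge2$.** Let $u(x)$ be the mean of $h(\cdot,x)$ over $[-1,1]^{d-1}$. A fixed chain of foliated charts along the loop gives plaques $S_0(x),\dots,S_J(x)$ that lead from this cube at height $x$ to the same cube at height $f(x)$. For small $\rho$, consecutive plaques overlap in sets whose volume is bounded below. The Poincaré inequality on each plaque yields

$$|u(x)-u(f(x))|^2\le C\sum_{i=0}^J\int_{S_i(x)}|X_h|^2 .$$

The height of $S_i(x)$ in its chart is a diffeomorphic function of $x$. Integration in $x$ therefore gives $\|u-u\circ f\|_{L^2(0,2\rho)}\le C\|X_h\|_{L^2}$. Write

$$u(x)-u(f(x))=(x-f(x))\,q(x),\qquad q(x)=\int_0^1u'\big((1-t)x+tf(x)\big)\,dt .$$

The chain rule and the inequality $D\ge2p-1$ show that

$$\|q\|_{W^{s-1,\infty}(0,2\rho)}\le C,\qquad \|x^pq\|_{L^2(0,2\rho)}\le C\epsilon^{s+p-1/2}.$$

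**Step 3: A pointwise bound.** For $\epsilon\le x\le\rho$, apply (A.1) with $k=s-1$ and $I=I'=[x,\,x+\epsilon(\epsilon/x)^{3/2}]$. Since $s\ge2$ and $p\ge2$,

$$|q(x)|\le C\epsilon^{s-1}\Big[(\epsilon/x)^{3(s-1)/2}+(\epsilon/x)^{p-3/4}\Big]\le C\epsilon^{s-1}(\epsilon/x)^{5/4}.$$

For $x\le\epsilon$, the choice $I=[0,2\epsilon]$ and $I'=[\epsilon,2\epsilon]$ gives $|q(x)|\le C\epsilon^{s-1}$. Thus $|q|\le C\epsilon^{s-1}w$ on $(0,\rho]$, where $w(x)=\min\{1,(\epsilon/x)^{5/4}\}$.

**Step 4: Summation along an orbit.** For $x\in(0,\rho]$, the points $x_j=f^j(x)$ decrease to $0$. The function $w$ is nonincreasing, and its integral over $(0,\infty)$ is $5\epsilon$. Hence

$$|u(x)-u(0)|\le\sum_{j\ge0}(x_j-x_{j+1})\,|q(x_j)|\le C\epsilon^{s-1}\int_0^\infty w\le C\epsilon^s .$$

Finally, Lemma 4.1 gives $|h(y,x)-u(x)|\le C\epsilon^s\log(1/\epsilon)$, which completes the proof. ∎

### A.3 The proof of Proposition 4.4

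**Step 1: Testing two convex sets.** The ball $\Sigma_s$ is compact in $C^1(P)$. Let $S_0,S_1$ be nonempty closed convex subsets of it whose sets of Hamiltonian vector fields are at distance $\Delta>0$ in $L^2(\mu)$. Let $V_0,V_1$ be a closest pair of such fields, and define

$$Y_n=\Big\langle\mathbf X^{(n)}-\tfrac12(V_0+V_1)(\mathbf Z^{(n)}),\ (V_1-V_0)(\mathbf Z^{(n)})\Big\rangle .$$

If $H\in S_0$, convexity gives $\langle X_H-V_0,V_1-V_0\rangle_{L^2}\le0$, so $\mathbb EY_n\le-\Delta^2/2$. Similarly, $\mathbb EY_n\ge\Delta^2/2$ if $H\in S_1$.

The fields are uniformly bounded and the noise is Gaussian, so $\mathbb E|Y_n|^k\le k!\,C^k\Delta^2$ for $k\ge2$. By Bernstein's inequality, the test based on the sign of $\sum_nY_n$ errs with probability at most $e^{-cN\Delta^2}$ whenever $H\in S_0\cup S_1$.

**Step 2: The estimator.** Put $\delta=A\sqrt{\log N/N}$ and $b=2\Omega(\delta)+1/N$. For $z$ in a $1/N$-net of $P$ with $O(N^d)$ points, and for $j\in\mathbb Z$, consider the slabs

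$$S_{z,j}=\{h\in\Sigma_s:\ jb\le\Lambda h(z)\le(j+1)b\}.$$

For each $z$, at most $CN$ slabs are nonempty. If $h,h'\in\Sigma_s$ and $\|X_h-X_{h'}\|_{L^2}\le\delta$, then $\|\Lambda(h-h')\|_\infty\le2\Omega(\delta)<b$. Nonempty slabs $S_{z,i}$ and $S_{z,j}$ with $|i-j|\ge2$ therefore have $\Delta\ge\delta$.

Run the test of Step 1 on each such pair, and discard every slab that loses a test. Let $\widehat h$ be an element of $\Sigma_s$ that lies in no discarded slab, or zero if there is none. We fix one choice for each of the finitely many patterns of outcomes, which makes $\widehat h$ measurable.

**Step 3: The risk.** The probability that $H$ lies in a discarded slab is at most $CN^{d+2-cA^2}$, which is at most $C/N$ for large $A$. Outside this event, $\widehat h$ and $H$ lie in equal or adjacent slabs at every point of the net. The Lipschitz bound then gives

$$|\widehat h-H|_{\mathcal C}\le\|\Lambda(\widehat h-H)\|_\infty\le2b+C/N.$$

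On the exceptional event the error is bounded by a constant. Taking expectations proves the proposition. ∎
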